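# Snapshot correlations and the limits of concentration sensing by slowly switching receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receptors on a cell share a pool of diffusing ligands, and their states can be correlated by rebinding, allostery or active regulation. We determine how much these correlations can add to the long-time Fisher information about the concentration. In our model, independent ligands diffuse on a finite network, and $N$ arbitrarily coupled receptors are each either closed or open with a fixed reactivity. The reference is an array of uncoupled equilibrium receptors with the same positions, reactivities and open probabilities. In the dilute, slowly switching limit we prove three results. The information rate of the complete receptor record equals the mean diffusive capture rate of the open receptors, which gives a sign rule for *equal-time* correlations. Interactions increase the information by at most a factor $e/(e-1)$. One time-averaged weighted sum of the reference occupancies carries at least $1/4$ of the information in the complete record of any interacting array. Both constants are optimal. We also prove finite-concentration bounds that are uniform in $N$.

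---

***Introduction.*** A cell learns about its surroundings from many receptors, and these do not act independently. They compete for ligands, pass them to one another, and are often coupled allosterically. For neurons, the effect of such dependence is summarized by the sign rule [1,2]: at fixed single-cell statistics, noise correlations opposite in sign to the signal correlations increase the information. The rule sets no limit on the gain.

Singh, Tchernookov and Nemenman [3] tested this idea on two absorbing receptors that exchange ligands at a prescribed hopping rate. Hopping anticorrelated the absorbed counts but left the information unchanged at Gaussian order, and the total count was as informative as the pair. They concluded that the effect of correlations must be derived from the mechanism. Their example raises two general questions. Which physically realizable correlations help, and by how much? And how much does a cell lose by pooling its receptors?

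Answering them requires diffusion, saturation and interactions in one model. Since Berg and Purcell [4], diffusion to saturable receptors has been treated by linearization or closure approximations [5–7]. These disagree even for one receptor, and the comparison has rested on simulations [8]. Exact results are known for receptors in a well-mixed bath [9,10], for Ising arrays without ligand diffusion [11], and for absorbers and monitors that do not saturate [12–14]. In particular, Jafarpour [14] recently showed that the best linear time average for a perfect monitor of any shape has twice the variance of a perfect absorber.

Here we treat the many-particle problem without closure approximations. The receptors may be coupled in any way, including by energy-consuming reactions, but the reactivity of an open receptor is fixed. As in the sign rule, we compare arrays at equal single-receptor open probabilities. For dilute ligands and slow switching, we obtain the information exactly to leading order (Theorem 1) and a sign rule that follows from the mechanism (Theorem 2). Interactions can then gain at most a factor $e/(e-1)\approx1.58$ (Theorem 3). Interactions and ideal decoding together gain at most a factor 4 over one time-averaged weighted sum of uncoupled receptors (Theorem 4). The finite-concentration versions of these bounds carry a factor $1+\delta$, where $\delta$ compares switching with diffusion past a *single* receptor.

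***Background.*** Consider two identical Gaussian sensors with noise correlation $\rho$. Their average has error variance proportional to $1+\rho$, so the gain over independent sensors diverges as $\rho\to-1$.

Now consider two diffusion-limited receptors at the same place, each occupied with probability $p$. An arriving ligand is caught unless both are occupied. The capture rate is therefore proportional to
$$1-p^2-C,$$
where $C$ is the equal-time covariance of the occupancies. If the information equals the number of distinct ligands caught, then $C<0$ helps. However, the capture probability cannot exceed $\min\{1,2(1-p)\}$, so the gain is at most $4/3$.

To make this argument general, we must show that information does equal capture. This is not automatic, because the cell cannot tell new ligands from returning ones, and every binding disturbs the ligand field.

***The Model.*** Ligands move independently on a finite set $X$ of sites of unit volume. They jump at symmetric rates $d_{xy}$ and leave for a reservoir at rates $b_x$. Every site is connected to an exit. New ligands enter at rates $cb_x$, where $c$ is the concentration to be measured. Let $\eta_x$ be the number of free ligands at $x$, and define
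$$\Delta g(x)=\sum_y d_{xy}[g(y)-g(x)]-b_xg(x),\qquad G=(-\Delta)^{-1},\qquad \mathcal D(g)=\langle g,-\Delta g\rangle .$$
The matrix $G$ is symmetric with nonnegative entries, and $Gb=1$. We write $|j|=\sum_xj(x)$.

An *array* has a state $\sigma$ in a finite set. The state determines the set $O\subseteq\{1,\dots,N\}$ of open receptors, with indicators $\theta_i(\sigma)$. There are two kinds of events.

- Each ligand at $x$ binds receptor $i$ at rate $\kappa_i(x)\theta_i$. It leaves the bath, and $\sigma$ jumps to $\sigma'$ with probability $B_i(\sigma,\sigma')$.
- Finitely many spontaneous reactions $\sigma\to\sigma'$ occur at rates independent of $c$. A reaction may release one ligand, at a site drawn from a law specific to that reaction.

This covers unbinding, absorption, hopping, allostery and driven feedback. We call $(X,d,b,\kappa)$ the geometry, assume $|\kappa_i|>0$, and put $V=\sum_i\kappa_i\theta_i$ and $\bar\kappa=\sum_i|\kappa_i|$.

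We assume that $(\sigma,\eta)$ has a unique stationary law. Ligands are supplied at a bounded rate and leave independently, so the process converges to this law. In the stationary state, let $q_i=1-p_i\in(0,1)$ be the open probability of receptor $i$, and $r_i$ its number of openings per unit time. Let $R$ be the rate of all events that change $O$ or release a ligand. The *slow limit* means $c\to0$ at fixed geometry, along arrays with $R=O(c)$.

The *record* is the list of all events of the array in $[0,T]$, with their times but without ligand positions or identities. Initially the $\eta_x$ are independent Poisson variables of mean $c$, and $\sigma$ is fixed. If $I_T$ is the Fisher information of the record about $\ln c$, we set
$$F_{\rm rec}=\limsup_{T\to\infty}I_T/T .$$
This bounds the information in every readout, including the counts of Ref. [3].

An array is *passive* if it is irreducible and obeys detailed balance, in the following sense. Each binding raises the number $n(\sigma)$ of bound ligands by one. Its reverse releases a ligand at $x$ at rate $\kappa_i(x)\theta_i(\sigma)B_i(\sigma,\sigma')w(\sigma)/w(\sigma')$, for some weights $w>0$. All other reactions conserve $n$, release nothing, and are reversible with respect to $w$. In the stationary state, $\sigma$ then has law proportional to $w(\sigma)c^{n(\sigma)}$, and $\eta$ is an independent Poisson field of mean $c$.

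For a passive array, the time average of a nonconstant function $f(\sigma)$ estimates $c$ with squared relative error $1/[TF(f)]$, where
$$F(f)=\frac{(\partial_{\ln c}\mathbb Ef)^2}{\chi(f)},\qquad \chi(f)=\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf\,dt .$$
We put $F_{\rm avg}=\sup_fF(f)$.

The *reference array* consists of uncoupled passive two-state receptors, with occupancies $n_i=1-\theta_i$ and product weights $w$. It has the same geometry as the given array, and the same $q_i$ at the concentration considered. Its receptors still share and rebind ligands.

Finally, a *test ligand* diffuses without reacting and makes *attempts* on receptor $i$ at rate $\kappa_i(x)$. Let $P_x$ be its law when started at $x$, and $\mu=\sum_xb_xP_x$. Let $A$ be the set of receptors that it attempts, and $\ell_i$ the time of its last attempt on $i$ (zero if there is none). We measure the speed of switching by
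$$\delta=\max_{i,x}\ q_i^{-1}E_x\min(1,r_i\ell_i).\tag{1}$$

***Solution.*** We first study the capture of a test ligand, then relate it to information, and then answer the two questions.

*Capacities.* Let $m_S=\mu(A=S)$ and $h_S(x)=P_x(A\cap S\ne\emptyset)$. The rate constant for capture by a permanently open set $S$ is
$$\operatorname{Cap}(S)=\langle b,h_S\rangle=\sum_{A:\,A\cap S\neq\emptyset}m_A .$$

For a set function with $\Phi(\emptyset)=0$, define $J_i(x)=\kappa_i(x)E_x[\Phi(A\cup\{i\})-\Phi(A)]$ and $J=\sum_iJ_i$. Then
$$GJ(x)=E_x\Phi(A),\qquad |J|=\sum_Am_A\Phi(A).\tag{2}$$
Indeed, $GJ(x)$ is the expected sum, over attempts, of the change in $\Phi$ when the attempted receptor is added to those attempted later. This sum telescopes. The second identity follows from $Gb=1$.

Taking $\Phi(A)=\mathbf 1(A\cap S\ne\emptyset)$ gives
$$J_i=\mathbf 1(i\in S)\,\kappa_i(1-h_S),\qquad GJ=h_S,\qquad |J|=\operatorname{Cap}(S).\tag{3}$$
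For example, suppose all receptors sit at one site $o$ with reactivity $\kappa$. Then $1/\operatorname{Cap}(S)=1/k_D+1/(\kappa\,\#S)$, where $k_D=1/G(o,o)$.

We can now estimate $\delta$. For $t>0$, the density of $\ell_i$ is $e^{t\Delta}[\kappa_i(1-h_{\{i\}})](x)$. Suppose $e^{t\Delta}(x,y)\le C_0(Dt)^{-3/2}$, as for three-dimensional diffusion with coefficient $D$. Since $\int_0^\infty\min(1,rt)\,t^{-3/2}dt=4\sqrt r$, Eq. (3) gives
$$\delta\le4C_0\max_i\frac{\operatorname{Cap}(\{i\})\sqrt{r_i}}{q_iD^{3/2}} .$$
For receptors of size $a$, this is of order $a\sqrt{r/D}/q$, whatever their number. With $a=1$ nm, $D=100\ \mu{\rm m}^2/{\rm s}$, $r=10^3\ {\rm s}^{-1}$ and $q=1/2$, it is of order $10^{-2}$.

*Capture by switching receptors.* Take any stationary process $O(t)$, independent of the test ligand. An attempt *succeeds* if its receptor is open. Define the gated rate constant [15]
$$K=\int\mathbb P(\text{some attempt succeeds})\,d\mu ,$$
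and three static counterparts,
$$K_{\rm snap}=\mathbb E\operatorname{Cap}(O),\qquad K_{\rm ind}=\sum_Am_A\Big(1-\prod_{i\in A}p_i\Big),\qquad K_{\max}=\sum_Am_A\min\Big(1,\sum_{i\in A}q_i\Big).$$
If $O$ does not change during the life of the ligand, success depends only on the initial snapshot. The $\mu$-integral of the lifetime is $\langle b,G1\rangle=\#X$. Hence
$$|K-K_{\rm snap}|\le R\,\#X .\tag{4}$$

We also need bounds that do not deteriorate with the size of the system. Fix a test trajectory and order $A$ by first attempts. Let $\alpha_i$ be the probability that some attempt on $i$ succeeds. This requires that $i$ be open at the first attempt, or that it open between the first and the last. Therefore
$$\alpha_i\le q_i+\varepsilon_i,\qquad \varepsilon_i=\min(1,\ r_i\times\text{time between these two attempts}).$$

Let $\Psi(\alpha)$ be either $\min(1,\sum_A\alpha_i)$ or $1-\prod_A(1-\alpha_i)$. Let $\beta_i$ be the increment of $\Psi(q)$ when $i$ is added to the preceding receptors, so that $\sum_A\beta_i=\Psi(q)$. We claim that
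$$\Psi(\alpha)\le\Psi(q)+\sum_{i\in A}\beta_i\varepsilon_i/q_i .$$
For the first function, this is trivial if $\sum_Aq_i\ge1$, and otherwise $\beta_i=q_i$. For the second, $\beta_i=q_i\prod_{j<i}p_j$, and
$$\Psi(\alpha)-\Psi(q)=\sum_i(\alpha_i-q_i)\prod_{j<i}p_j\prod_{j>i}(1-\alpha_j).$$

Now $\beta_i$ is determined at the first attempt on $i$. By the strong Markov property and Eq. (1), the conditional mean of $\varepsilon_i$ at that time is at most $\delta q_i$. Thus
$$\int\Psi(\alpha)\,d\mu\le(1+\delta)\int\Psi(q)\,d\mu .\tag{5}$$

Put $Y=\sum_Aq_i$ and
$$\gamma_N=\frac1{1-(1-1/N)^N}<\frac e{e-1}.$$
The arithmetic–geometric mean inequality, followed by concavity and monotonicity in $Y$, gives
$$1-\prod_Ap_i\ \ge\ 1-(1-Y/N)^N\ \ge\ \min(1,Y)/\gamma_N .$$
This is the inequality of Goemans and Williamson [16], and $e/(e-1)$ is the correlation gap of stochastic optimization [17]. The union bound and Eq. (5) now yield
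$$K\le(1+\delta)K_{\max}\le\gamma_N(1+\delta)K_{\rm ind}.\tag{6}$$
The second choice of $\Psi$ gives
$$K\le(1+\delta)K_{\rm ind}\tag{7}$$
whenever the probability that all attempts fail is at least $\prod_A(1-\alpha_i)$. In particular, this holds when the receptors switch independently.

*Information in the record.* Call a binding *fresh* if its ligand came from the reservoir or the initial bath. Every other binding uses a previously released ligand. The hidden identities thus form a matching $M$ between releases and bindings, whose unmatched bindings are the fresh ones.

Fix a record, and hence $V_t(x)$. Let $\psi$ solve
$$\partial_t\psi=\Delta\psi+b-V_t\psi,\qquad\psi_0=1 .$$
Then $0\le\psi\le1$. Put $\Lambda=\int_0^T\langle V_t,\psi_t\rangle dt$.

In the path density of the process, each ligand contributes its own survival factor $\exp(-\int V_t\,dt)$ and, if it binds, a factor $\kappa_i$. We can therefore integrate over the ligand paths separately. The Poisson field of new ligands that never bind contributes $e^{-c\Lambda}$. The joint density of the record and $M$ is
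$$Z\,e^{-c\Lambda}\prod_{k\ \rm fresh}c\lambda_k\prod_{(l,k)\in M}\omega_{lk}\prod_{l\ \rm unmatched}s_l .\tag{8}$$
Here $\lambda_k=\langle\kappa_{i_k},\psi_{t_k}\rangle$ for binding $k$ at receptor $i_k$ and time $t_k$. The factor $\omega_{lk}$ is the density for the ligand from release $l$ to be captured in binding $k$, and $s_l$ is its probability of not being captured by time $T$. The factor $Z$ collects the rates and waiting probabilities of the array itself. All of $Z,\Lambda,\lambda,\omega,s$ are functions of the record that do not involve $c$.

The score of Eq. (8) with respect to $\ln c$ is $N_f-c\Lambda$, where $N_f$ counts the fresh bindings. Differentiating once more shows that its variance is $c\,\mathbb E\Lambda$. These differentiations are legitimate because $\Lambda\le\bar\kappa T$ and $N_f$ is dominated by a Poisson variable. The score of the record alone is the conditional mean of this score. Hence
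$$I_T=c\,\mathbb E\Lambda-\mathbb E\operatorname{Var}(N_f\mid\text{record}).\tag{9}$$

By the Feynman–Kac formula, $\Lambda$ is the integral, over entrance times $s<T$, of the $\mu$-measure of test trajectories with a successful attempt in $[0,T]$. Times $s<0$ contribute at most $\#X$. Convergence to stationarity therefore gives $\mathbb E\Lambda/T\to K$. Thus $F_{\rm rec}\le cK$, with equality if nothing is released.

To bound the loss in Eq. (9), we show that the events "$k$ is fresh" are pairwise nonpositively correlated given the record. This is a standard property of monomer–dimer systems [18], with the following proof.

Take any matching $M$, and a matching $M'$ in which two distinct bindings $k,k'$ are both fresh. The component of $k$ in $M\cup M'$ is an alternating path, possibly trivial, with endpoint $k$. It reaches other bindings only along edges of $M'$, so it avoids $k'$. Exchange $M$ and $M'$ along this path. Now $k$ is fresh in the first matching and $k'$ in the second. The map is injective and preserves the product of the two weights (8). Consequently, given the record,
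$$\mathbb P(k,k'\text{ fresh})\le\mathbb P(k\text{ fresh})\,\mathbb P(k'\text{ fresh}).$$

The conditional variance of $N_f$ is thus at most the sum of the conditional variances of the indicators. It follows that the loss in Eq. (9) is at most the expected number of errors made by any rule that guesses, from the record, which bindings are fresh.

Guess that a binding is fresh exactly when there was no release in the preceding time $\tau$. By Eq. (8), fresh bindings have conditional intensity $c\langle V_t,\psi_t\rangle\le c\bar\kappa$. So on average at most $c\bar\kappa\tau$ of them are misclassified per release. A rebinding is misclassified only if its ligand stayed free for longer than $\tau$. This has probability at most $\zeta(\tau)=\max_xP_x(\text{lifetime}>\tau)$ per release. We conclude that, for every $\tau>0$,
$$cK-R\,[c\bar\kappa\tau+\zeta(\tau)]\le F_{\rm rec}\le cK .\tag{10}$$

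*Information in time averages.* For a passive array, $\partial_{\ln c}\mathbb Ef=\operatorname{Cov}(f,n)$. We use the variational formula for reversible processes [19],
$$\chi(f)=2\sup_u\frac{\operatorname{Cov}(f,u)^2}{\mathcal E(u)},\tag{11}$$
where $\mathcal E$ is the Dirichlet form. The mean jump rate is finite, so every square-integrable $u(\sigma,\eta)$ with $0<\mathcal E(u)<\infty$ is admissible.

Let $e_x$ denote one ligand at $x$, and put
$$g(x)=u(\sigma,\eta+e_x)-u(\sigma,\eta),\qquad z(x,\sigma')=u(\sigma',\eta)-u(\sigma,\eta+e_x).$$
The Poisson identity $\mathbb E[\eta_xH(\eta)]=c\,\mathbb EH(\eta+e_x)$ gives
$$\mathcal E(u)=c\,\mathbb E\mathcal D(g)+c\,\mathbb E\sum_{i,x,\sigma'}\kappa_i(x)\theta_iB_i(\sigma,\sigma')\,z(x,\sigma')^2+\mathcal E_{\rm int}(u),\tag{12}$$
where $\mathcal E_{\rm int}\ge0$ comes from the reactions that conserve $n$.

For the upper bound, consider the *well-mixed* chain on $\sigma$, obtained by replacing $\eta_x$ with $c$ in the binding rates. Denote its generator by $L_{\rm mix}$, its Dirichlet form by $\mathcal E_{\rm mix}$, and its gated rate constant by $K_{\rm mix}$. It has the same stationary law and mean fluxes as the true array. It therefore has the same $q_i$, $R$, $\delta$ and $K_{\rm snap}$.

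The success probability $\varphi(x,\sigma)$ of a test ligand under this chain solves
$$(\Delta+L_{\rm mix})\varphi+V(1-\varphi)=0 .\tag{13}$$
Choose
$$u=n(\sigma)+\sum_x\varphi(x,\sigma)(\eta_x-c).$$
Then $\operatorname{Cov}(f,u)=\operatorname{Cov}(f,n)$ for every $f(\sigma)$. Also $g=\varphi$, and
$$z=1-\varphi(x,\sigma)+\sum_y[\varphi(y,\sigma')-\varphi(y,\sigma)](\eta_y-c).$$
The $\eta_y$ are independent with variance $c$, so Eq. (12) becomes
$$\mathcal E(u)/c=\mathbb E\mathcal D(\varphi)+\sum_y\mathcal E_{\rm mix}(\varphi(y,\cdot))+\mathbb E\langle V,(1-\varphi)^2\rangle .$$
Pairing Eq. (13) with $\varphi$ shows that the right side equals $\mathbb E\langle V,1-\varphi\rangle$. Pairing it with $1$ shows that this equals $\mathbb E\langle b,\varphi\rangle=K_{\rm mix}$. Equation (11) now gives $F(f)\le cK_{\rm mix}/2$.

For the lower bound, take currents $j_i(x,\sigma)\ge0$ that vanish wherever $\kappa_i(x)\theta_i=0$, and let $j=\sum_ij_i$. Define a readout $f$ by requiring, for every function $U(\sigma)$, that
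$$\mathbb E[fU]=\mathbb E\sum_{i,\sigma'}|j_i|\,B_i(\sigma,\sigma')\,[U(\sigma')-U(\sigma)].\tag{14}$$
Then $\mathbb Ef=0$ and $\operatorname{Cov}(f,n)=\mathbb E|j|$. Applying Eq. (14) at fixed $\eta$ gives
$$\operatorname{Cov}(f,u)=\mathbb E\langle j,g\rangle+\mathbb E\sum_{i,x,\sigma'}j_iB_i\,z .$$
By Cauchy–Schwarz and Eq. (12), $\operatorname{Cov}(f,u)^2\le W\mathcal E(u)/c$, where
$$W=\mathbb E\Big[\langle j,Gj\rangle+\sum_{i,x}j_i^2/\kappa_i\Big]$$
and $0/0=0$. Therefore
$$F(f)\ge\frac{c\,(\mathbb E|j|)^2}{2W}.\tag{15}$$
For the currents (3) with $S=O$, we have $W=\mathbb E[\langle j,h_O\rangle+\langle j,1-h_O\rangle]=\mathbb E|j|=K_{\rm snap}$.

Together with Eq. (4), and Eq. (10) at $\tau=c^{-1/2}$, these bounds prove the first result.

**Theorem 1 (information and capture).** *Every array satisfies Eq. (10), and $F_{\rm rec}=cK$ if it releases no ligands. Every passive array satisfies*
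$$\tfrac12cK_{\rm snap}\le F_{\rm avg}\le\tfrac12cK_{\rm mix}.$$
*In the slow limit, $F_{\rm rec}=c\,\mathbb E\operatorname{Cap}(O)+o(c)$, and for passive arrays $F_{\rm avg}=\tfrac12c\,\mathbb E\operatorname{Cap}(O)+o(c)$.*

As a first application, take one passive two-state receptor at a site $o$. Its well-mixed relaxation rate is $\nu=\kappa c/p$. With $G_\nu=(\nu-\Delta)^{-1}$, Eq. (13) is solved by
$$\varphi=K_{\rm mix}\,[G(\cdot,o)+(\theta/q-1)G_\nu(\cdot,o)],$$
provided that $\kappa[1-\varphi(o,\text{open})]=K_{\rm mix}/q$. Hence, at every concentration,
$$\frac2c\Big[\frac1{q\kappa}+\frac1{k_D}+\frac pq\,G_\nu(o,o)\Big]\ \le\ \frac1{F_{\rm avg}}\ \le\ \frac2{cq}\Big[\frac1\kappa+\frac1{k_D}\Big].\tag{16}$$
The right side is the formula of Kaizu *et al.* [6]. Without its last term, the left side is that of Bialek and Setayeshgar [5], up to their cutoff-dependent constant. The two competing formulas are thus an upper and a lower bound on the error. The upper bound becomes exact as $\nu\to0$, since $G_\nu(o,o)\to1/k_D$.

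*The sign rule.* Define the snapshot correlations
$$C_A=\mathbb P(\text{all receptors in }A\text{ are closed})-\prod_{i\in A}p_i .$$
Then $K_{\rm snap}-K_{\rm ind}=-\sum_Am_AC_A$. The reference array has $K_{\rm snap}=K_{\rm ind}$ and $R\le2c\bar\kappa$, so the slow limit of Theorem 1 applies to it.

Any nonempty set $A$ can dominate this sum. To see this, put its receptors at one site with $\kappa\to\infty$, and let all other reactivities tend to zero. Then $m_A\to k_D$, while the weight of every other nonempty set vanishes.

At finite $c$, the well-mixed reference receptors switch independently. Equation (7) and Theorem 1 give
$$\tfrac12cK_{\rm ind}\le F^{\rm ref}_{\rm avg}\le\tfrac12(1+\delta^{\rm ref})\,cK_{\rm ind}.\tag{17}$$

Call a passive array on $\{0,1\}^N$ *positively cooperative* if its only events are single-receptor bindings and unbindings, and occupying one receptor never increases the unbinding rate of another. Its well-mixed chain is an attractive spin system. By Harris's theorem [20], increasing events of the stationary trajectory of such a system are nonnegatively correlated. Failure of all attempts on a receptor is an increasing event, so Eq. (7) holds for $K_{\rm mix}$. With Theorem 1 and Eq. (17), we obtain the following.

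**Theorem 2 (sign rule).** *In the slow limit, every array satisfies*
$$F_{\rm rec}-F_{\rm rec}^{\rm ref}=-c\sum_Am_AC_A+o(c).\tag{18}$$
*For passive arrays, $F_{\rm avg}-F_{\rm avg}^{\rm ref}$ has half this leading term. For a given snapshot law, the leading term is nonnegative in every geometry if and only if all $C_A\le0$. It is nonpositive in every geometry if and only if all $C_A\ge0$.*

*At any concentration, a passive array with all $C_A\le0$ has $F_{\rm avg}\ge F^{\rm ref}_{\rm avg}/(1+\delta^{\rm ref})$. A positively cooperative array has $F_{\rm avg}\le(1+\delta)F^{\rm ref}_{\rm avg}$.*

For two receptors, the leading term is $-c\,m_{\{1,2\}}\operatorname{Cov}(\theta_1,\theta_2)$.

For three receptors, pair correlations no longer suffice. Let all three be closed with probability $1/5$, and each be the only closed one with probability $4/15$. Every pair covariance is $-4/225$. Yet at one site with $\kappa\to\infty$, we have $K_{\rm snap}=0.8\,k_D$ and $K_{\rm ind}\approx0.898\,k_D$. A small perturbation gives this law full support, and a choice of $w$ then realizes it in a passive array.

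We can also evaluate Eq. (18) for a diffusive version of Ref. [3]. Take two symmetry-related receptors with $m_{\{1,2\}}>0$. An occupied receptor absorbs its ligand at rate $k_{\rm abs}>0$, or releases it at $x$ at rate $c_d\kappa_i(x)$. Let $c\to0$ with $k_{\rm abs}/c$ and $c_d/c$ fixed. Write $k_1=\operatorname{Cap}(\{1\})$ and $k_{12}=\operatorname{Cap}(\{1,2\})<2k_1$, and let $\pi_n$ be the stationary probability of $n$ occupied receptors.

Apply the generator to $U(n)+[U(n+1)-U(n)]\langle h_O,\eta\rangle$ and take the stationary mean, which is zero. The single-ligand diffusion and binding terms cancel, because $\Delta h_O+V(1-h_O)=0$. The other terms that contain $\eta$ have mean $O(c^2)$, since the number of free ligands is dominated by a Poisson variable of mean $O(c)$. As $U$ is arbitrary, Eq. (3) gives
$$\pi_0ck_{12}=\pi_1(k_{\rm abs}+c_dk_{12}/2)+O(c^2),\qquad \pi_1ck_1=2\pi_2(k_{\rm abs}+c_dk_1)+O(c^2).$$
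It follows that
$$\frac{4\pi_0\pi_2}{\pi_1^2}\to\frac{c_d+2k_{\rm abs}/k_{12}}{c_d+k_{\rm abs}/k_1}>1 .$$
The snapshot covariance $\pi_0\pi_2-\pi_1^2/4$ is therefore *positive*, and the record carries less information than that of the reference array.

*The largest possible gain.* An upper bound follows by applying Eq. (6) to $K$ and $K_{\rm mix}$, and using Theorem 1 and Eq. (17).

To see that it is sharp, put all $N$ receptors at one site with reactivity $\kappa$. Consider the passive array with $N+1$ states: all receptors are occupied with probability $\epsilon$, and each is the only free one with probability $q=(1-\epsilon)/N$. As $c\to0$ we have $\delta\to0$, and both information ratios tend to $K_{\rm snap}/K_{\rm ind}$. As $\kappa\to\infty$, this ratio tends to $(1-\epsilon)/[1-(1-q)^N]$, which tends to $\gamma_N$ as $\epsilon\to0$. This answers the first question.

**Theorem 3 (limit on the gain from interactions).** *At every concentration, every array satisfies $F_{\rm rec}\le\gamma_N(1+\delta)\,cK_{\rm ind}$, and every passive array satisfies*
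$$F_{\rm avg}\le\gamma_N(1+\delta)\,F^{\rm ref}_{\rm avg}.$$
*In the slow limit at fixed $q_i$, every array satisfies $F_{\rm rec}\le[\gamma_N+o(1)]\,F_{\rm rec}^{\rm ref}$. For each $N$, the constant $\gamma_N$ is optimal, even among passive arrays. It equals $4/3$ for $N=2$ and increases to $e/(e-1)$.*

*Pooling.* Let $J_i$ be the currents of Eq. (2) for $\Phi(A)=\min(1,\sum_Aq_i)$. Then $|J|=K_{\max}$ and $GJ\le1$.

Adding $i$ to $A$ increases $\Phi$ by at most $q_i$, and only if $i\notin A$. Hence $0\le J_i\le q_i\kappa_i(1-h_{\{i\}})$. By Eq. (3), $GJ_i\le q_ih_{\{i\}}$, and so
$$GJ_i+J_i/\kappa_i\le q_i .$$

In the reference array, choose $j_i=J_i\theta_i/q_i$. The right side of Eq. (14) becomes
$$\sum_i|J_i|\,\big(\mathbb E[U\mid n_i=1]-\mathbb E[U\mid n_i=0]\big).$$
The corresponding readout is therefore linear:
$$f_{\rm pool}=\sum_i\frac{|J_i|}{p_iq_i}\,(n_i-p_i).\tag{19}$$
Since the $\theta_i$ are independent at equal times,
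$$W=\sum_{i\ne l}\langle J_i,GJ_l\rangle+\sum_i\frac1{q_i}\langle J_i,\,GJ_i+J_i/\kappa_i\rangle\ \le\ \langle J,GJ\rangle+|J|\ \le\ 2K_{\max}.$$
This estimate is in the spirit of the factor-two capacity bound of Benjamini, Pemantle and Peres [21]. Equation (15) gives $F^{\rm ref}(f_{\rm pool})\ge cK_{\max}/4$. On the other hand, Eqs. (6) and (10) give $F_{\rm rec}\le(1+\delta)\,cK_{\max}$ for the interacting array.

For sharpness, return to the single-site example above. In its reference array, averaging the weights of a linear readout over permutations preserves the gain and cannot increase the convex form $\chi$. So the best linear readout is $n$.

Let $v=N-n$ and $h=k_DG(\cdot,o)$, so that $h(o)=1$ and $\mathcal D(h)=k_D$. In Eq. (11), choose
$$u=-v(v+1)/2+v\,\langle h,\eta-c\rangle .$$
Then $g=vh$, and $z=-\langle h,\eta-c\rangle$ for a binding at $o$. Hence $\mathcal E(u)=ck_D\mathbb Ev^2+O(c^2)$.

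For binomial $v$, we have $\operatorname{Cov}(v,H(v))=p\,\mathbb E\{v[H(v)-H(v-1)]\}$. Thus $\operatorname{Cov}(n,u)=p\,\mathbb Ev^2$. With $\operatorname{Var}n=Npq$ and $\mathbb Ev^2=Nq(p+Nq)$, this yields
$$F^{\rm ref}(n)\le\frac{ck_D\,Nq}{2(p+Nq)}+O(c^2).$$
Take $c\to0$, then $\kappa\to\infty$, $\epsilon\to0$ and $N\to\infty$. The right side, divided by $c$, tends to $k_D/4$. For the interacting array, $F_{\rm rec}/c$ tends to $k_D$. This answers the second question.

**Theorem 4 (limit on the loss from pooling).** *For every array, geometry and concentration, the weighted sum (19) of the reference occupancies satisfies*
$$F_{\rm rec}\le4(1+\delta)\,F^{\rm ref}(f_{\rm pool}).$$
*The constant 4 cannot be lowered by any choice of weights. If the $q_i$ are equal and symmetries of the geometry act transitively on the receptors, the plain total occupancy can replace $f_{\rm pool}$.*

***Discussion.*** Slowly switching receptors obey a sign rule, but it concerns the correlations of their instantaneous states. A correlation matters only when a single ligand can visit all the receptors involved, and $m_A$ measures how often this happens. This agrees with the null result of Ref. [3]. In that model the stationary occupancies are independent at every hopping rate, even though the integrated counts are anticorrelated. Our result for positive cooperativity also complements the finding of Ref. [11], which has a different cause, namely the slowing of conformational dynamics.

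The possible gains are small. In the Gaussian approximation of Ref. [3], the mutual information is $\frac12\log_2[1+TF\operatorname{Var}(\ln c)]$. For slow receptors, Theorem 3 then limits the gain from interactions to about $0.33$ bits. Theorem 4 limits the combined gain from interactions, absorption, energy consumption and ideal decoding to one bit. Neither limit grows with the number of receptors.

These conclusions have a definite scope. They concern long observation times and small changes in concentration, and the pooling weights are chosen for the operating point. The comparison holds the reactivities and open probabilities fixed, so a cell can still gain by changing them. Ligands do not interact in the bath, and space is a finite network, although the constants do not depend on the mesh. Finally, receptors that flicker faster than ligands diffuse past them can capture almost as if they were always open [15]. In that regime $\delta$ need not be small, and we have not determined the information exactly.

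**References**

1. B. B. Averbeck, P. E. Latham and A. Pouget, Nat. Rev. Neurosci. **7**, 358 (2006).
2. Y. Hu, J. Zylberberg and E. Shea-Brown, PLoS Comput. Biol. **10**, e1003469 (2014).
3. V. Singh, M. Tchernookov and I. Nemenman, *Extrinsic and intrinsic correlations in molecular information transmission*, arXiv:1602.08530.
4. H. C. Berg and E. M. Purcell, Biophys. J. **20**, 193 (1977).
5. W. Bialek and S. Setayeshgar, Proc. Natl. Acad. Sci. USA **102**, 10040 (2005); Phys. Rev. Lett. **100**, 258101 (2008).
6. K. Kaizu *et al.*, Biophys. J. **106**, 976 (2014).
7. A. M. Berezhkovskii and A. Szabo, J. Chem. Phys. **139**, 121910 (2013).
8. P. R. ten Wolde, N. B. Becker, T. E. Ouldridge and A. Mugler, J. Stat. Phys. **162**, 1395 (2016).
9. R. G. Endres and N. S. Wingreen, Phys. Rev. Lett. **103**, 158101 (2009).
10. S. E. Harvey, S. Lahiri and S. Ganguli, Phys. Rev. E **108**, 014403 (2023).
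11. M. Skoge, Y. Meir and N. S. Wingreen, Phys. Rev. Lett. **107**, 178101 (2011).
12. R. G. Endres and N. S. Wingreen, Proc. Natl. Acad. Sci. USA **105**, 15749 (2008).
13. J. B. Kirkegaard, A. Alonso and R. G. Endres, arXiv:2611.14150.
14. F. Jafarpour, arXiv:2608.08816.
15. A. Szabo, D. Shoup, S. H. Northrup and J. A. McCammon, J. Chem. Phys. **77**, 4484 (1982).
16. M. X. Goemans and D. P. Williamson, SIAM J. Discrete Math. **7**, 656 (1994).
17. S. Agrawal, Y. Ding, A. Saberi and Y. Ye, Oper. Res. **60**, 150 (2012).
18. O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. **25**, 190 (1972).
19. C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).
20. T. E. Harris, Ann. Probab. **5**, 451 (1977); T. M. Liggett, *Interacting Particle Systems* (Springer, 1985), Ch. II, §2.
21. I. Benjamini, R. Pemantle and Y. Peres, Ann. Probab. **23**, 1332 (1995).
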